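# A SHORT PROOF OF SAAD'S BOUNDS FOR THE LANCZOS AND BLOCK-LANCZOS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad's angle and eigenvalue bounds are proved for a compact self-adjoint operator, in exact arithmetic and under his hypotheses on the starting vectors. The eigenvalue estimate is reduced to checking the sign of one polynomial, because the operator and its compression have the same first $2n$ moments. One argument serves for the single vector and the block methods. When the $(i-1)$st Ritz value exceeds the $i$th eigenvalue, a second polynomial gives a sharper bound, in which the constant depending on the Ritz values is no longer squared. An example attains that bound.

## 1. Introduction

Let $A$ be self-adjoint, with largest eigenvalues $\lambda_1>\lambda_2>\cdots$, and let $a$ be the infimum of its spectrum. The Lanczos method computes the Ritz values $\mu_1\ge\mu_2\ge\cdots$ of $A$ on the subspace $E_n$ spanned by $x_0,Ax_0,\dots,A^{n-1}x_0$. Suppose that $x_0$ has a nonzero component in the eigenspace of $\lambda_i$, in the direction of the unit vector $\phi_i$. Improving on Kaniel [4] and Paige [7], Saad [9, Theorems 1 and 2] showed that

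$$\tan\theta(\phi_i,E_n)\le \frac{K_i}{T_{n-i}(\gamma_i)}\tan\theta(\phi_i,x_0)\tag{1.1}$$

and, if $i=1$ or $\mu_{i-1}>\lambda_i$, that

$$0\le\lambda_i-\mu_i\le(\lambda_i-a)\left(\frac{K_i^{(n)}}{T_{n-i}(\gamma_i)}\tan\theta(\phi_i,x_0)\right)^2.\tag{1.2}$$

Here $\theta$ is the acute angle, $T_k$ is the Chebyshev polynomial of the first kind, and the constants are defined in (2.1). These inequalities and their block forms [9, Theorems 5 and 6] make up the main result of [9]. We prove all four.

The shortest earlier proof of (1.2) known to us is the one Saad gave for blocks. Its single vector form is written out by Johnson and Kennedy [3, §5.1]; see also Parlett [8]. It shows that a trial vector is orthogonal to the first $i-1$ Ritz vectors, characterizes $\mu_i$ as a constrained maximum, and estimates the numerator and the denominator of a Rayleigh quotient. The later bounds of Li and Zhang [6] concern clusters and are different statements.

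We replace those steps by one inequality that is linear in a polynomial $f$ (Lemma 1). To apply it, one only looks at the signs and the maximum of $f$.

The ingredients are classical. The moment identity in Lemma 1 is the exactness of Gauss quadrature; see Golub [2] for its use with matrices. Testing a quadrature rule on a polynomial of prescribed signs is the idea behind the Chebyshev–Markov–Stieltjes inequalities [10, §3.41], and related arguments occur in the asymptotic theory of Ritz values [1]. The Chebyshev factor is Kaniel's, and the polynomials $p$, $q$ and the vector $\hat x_i$ below are taken from [9]. Our contribution is the derivation of (1.2) from Lemma 1, and the sharper Theorem 3. We have not found either in the literature.

Section 2 treats the Lanczos method, §3 the block method, and §4 an example.

## 2. The Lanczos method

### 2.1. Notation

As in [9], $A$ is a compact self-adjoint operator on a Hilbert space, possibly of finite dimension. Let $\lambda_1>\dots>\lambda_i$ be its largest distinct eigenvalues (positive ones, in infinite dimension), and $P_j$ their eigenprojections. Let $b=\lambda_{i+1}$ be the supremum of the rest of the spectrum.

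Let $\pi_n$ be the orthogonal projection on $E_n$, and $B=\pi_nA|_{E_n}$. The Ritz values $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $B$. For the bounds to have a meaning we assume that $i\le n$, that $a<b$, and that $\dim E_n\ge i$ whenever $\mu_i$ occurs. Put

$$\gamma_i=1+2\frac{\lambda_i-b}{b-a},\qquad K_i=\prod_{j<i}\frac{\lambda_j-a}{\lambda_j-\lambda_i},\qquad K_i^{(n)}=\prod_{j<i}\frac{\mu_j-a}{|\mu_j-\lambda_i|},\tag{2.1}$$

with empty products equal to 1. We abbreviate $T=T_{n-i}(\gamma_i)\ge1$.

Throughout §2 we assume $P_ix_0\ne0$, and set $x=x_0/\|P_ix_0\|$ and $\phi_i=P_ix$. The proofs of Theorems 1–3 use only the following three facts.

**(a)** The finite dimensional subspace $E_n$ contains $x,Ax,\dots,A^{n-1}x$.

**(b)** There is an orthogonal decomposition

$$x=y_1+\dots+y_{i-1}+\phi_i+z,\qquad Ay_j=\lambda_jy_j,\quad A\phi_i=\lambda_i\phi_i,\quad\|\phi_i\|=1.$$

The vector $z$ belongs to a closed invariant subspace, orthogonal to the other terms, on which the spectrum of $A$ lies in $[a,b]$. Also $b\le\lambda_i\le\dots\le\lambda_1$.

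**(c)** $a\le\mu_k\le\lambda_k$ for $k\le i$.

Fact (a) is the definition of $E_n$, and (b) holds with $y_j=P_jx$. Fact (c) is the usual interlacing, in which $\mu_k\ge a$ is clear. For the other inequality, the span of the first $k$ eigenvectors of $B$ contains a unit vector $v$ orthogonal to $P_1x,\dots,P_{k-1}x$. Since $P_jv$ is a multiple of $P_jx$, it vanishes for $j<k$. Hence $\mu_k\le(Av,v)\le\lambda_k$.

We state the bounds in terms of $\|z\|$. This loses nothing, because (b) gives

$$\|z\|\le\|x-\phi_i\|=\tan\theta(\phi_i,x).\tag{2.2}$$

### 2.2. The angle inequality

Whenever the denominators are nonzero, define

$$c(t)=\frac1T\,T_{n-i}\!\left(1+2\frac{t-b}{b-a}\right),\qquad p(t)=c(t)\prod_{j<i}\frac{\lambda_j-t}{\lambda_j-\lambda_i},\qquad q(t)=c(t)\prod_{j<i}\frac{\mu_j-t}{\mu_j-\lambda_i}.$$

Both $p$ and $q$ have degree at most $n-1$ and equal 1 at $\lambda_i$. We have $|c|\le1/T$ on $[a,b]$, and $0\le s-t\le s-a$ whenever $a\le t\le s$. Therefore

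$$|p|\le K_i/T\ \text{ on }[a,b],\qquad |q|\le K_i^{(n)}/T\ \text{ on }[a,\min(b,\mu_i)].\tag{2.3}$$

**THEOREM 1.** *In the setting of §2.1,*

$$\tan\theta(\phi_i,E_n)\le K_i\|z\|/T.\tag{2.4}$$

*In particular, (1.1) holds.*

*Proof.* The subspace $E_n$ contains $p(A)x=\phi_i+p(A)z$. The last term is orthogonal to $\phi_i$, and by (2.3) its norm is at most $K_i\|z\|/T$. ∎

This is Saad's argument without his preliminary extremal problem, and we claim no new idea in it.

### 2.3. Error bounds for the eigenelements

**THEOREM 2.** *In the setting of §2.1, suppose that $\mu_j\ne\lambda_i$ for $j<i$, so that $K_i^{(n)}$ is defined. Then*

$$0\le\lambda_i-\mu_i\le(\mu_i-a)\left(K_i^{(n)}\|z\|/T\right)^2.\tag{2.5}$$

By (c) and (2.2), this implies (1.2). The proof rests on one lemma.

**LEMMA 1.** *Let $f$ be a real polynomial of degree at most $2n-1$, with $f\ge0$ at all the Ritz values and $f\le0$ at $\lambda_1,\dots,\lambda_{i-1}$. Then*

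$$-f(\lambda_i)\le\|z\|^2\max_{[a,b]}f.$$

*Proof of Lemma 1.* By (a), $B^kx=A^kx$ for $k<n$. Write any integer $0\le m\le2n-1$ as $k+l+e$, with $0\le k,l<n$ and $e\in\{0,1\}$. Since $(Bu,v)=(Au,v)$ for $u,v\in E_n$,

$$(B^mx,x)=(B^eA^kx,A^lx)=(A^mx,x).$$

Consequently, by (b),

$$0\le(f(B)x,x)=(f(A)x,x)=\sum_{j<i}f(\lambda_j)\|y_j\|^2+f(\lambda_i)+(f(A)z,z)\le f(\lambda_i)+\|z\|^2\max_{[a,b]}f.\qquad∎$$

*Proof of Theorem 2.* The left inequality is (c). For the right one, take

$$f(t)=(\mu_i-t)\,q(t)^2.$$

This polynomial vanishes at $\mu_1,\dots,\mu_{i-1}$, is nonnegative for $t\le\mu_i$, and is nonpositive for $t\ge\mu_i$. So Lemma 1 applies. We have $-f(\lambda_i)=\lambda_i-\mu_i$, and (2.3) gives $\max_{[a,b]}f\le(\mu_i-a)(K_i^{(n)}/T)^2$. ∎

This completes the proof of (1.1) and (1.2).

*Remarks.*

1. For this $f$, the inequality $(f(A)x,x)\ge0$ says that the Rayleigh quotient of $q(A)x$ is at most $\mu_i$. The earlier proofs reach the same fact through the Ritz vectors and the constrained maximum. Here it is read off from the signs of $f$, and no quotient remains to be estimated.

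2. The replacement of $\tan\theta(\phi_i,x_0)$ by $\|z\|$ is noted in [9]. For $i=1$, the factor $\mu_1-a$ in place of $\lambda_1-a$ appears in Knyazev [5, (1.1.10) and §1.4].

3. Saad passes from (1.1) to the unit Ritz vector $\psi_i$ by a general Rayleigh–Ritz inequality [9, Theorem 3]. We recall his argument for completeness. Let $d=\min_{j\ne i}|\lambda_i-\mu_j|>0$ and $\rho=\|\pi_nA(I-\pi_n)\|$, and let $w$ be the component of $\pi_n\phi_i$ orthogonal to $\psi_i$. Taking norms in $(B-\lambda_i)\pi_n\phi_i=-\pi_nA(I-\pi_n)\phi_i$ gives $d\|w\|\le\rho\sin\theta(\phi_i,E_n)$. Thus
$$\sin^2\theta(\phi_i,\psi_i)=\sin^2\theta(\phi_i,E_n)+\|w\|^2\le(1+\rho^2/d^2)\sin^2\theta(\phi_i,E_n).$$

### 2.4. Refined bounds

Nothing in this subsection is needed for the four theorems of Saad named in §1. The Rayleigh quotient of a trial vector always involves the square of a polynomial. Lemma 1 does not ask for a square, and this freedom improves the constant.

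**THEOREM 3.** *In the setting of §2.1, suppose that $i\ge2$ and $\mu_{i-1}>\lambda_i$. Then $K_i\le K_i^{(n)}$, and*

$$\lambda_i-\mu_i\le(\mu_i-a)\,K_i\,K_i^{(n)}\,\|z\|^2/T^2.\tag{2.6}$$

*Proof.* For $j<i$ we have $\lambda_j\ge\mu_j>\lambda_i$. The function $(s-a)/(s-\lambda_i)$ decreases for $s>\lambda_i$, so $K_i\le K_i^{(n)}$.

Now take $f(t)=(\mu_i-t)p(t)q(t)$. It vanishes at $\lambda_j$ and at $\mu_j$ for $j<i$. For $t\le\lambda_i$, the product $pq$ is $c^2$ times positive factors. Hence $f\ge0$ for $t\le\mu_i$, and $f\le0$ on $[\mu_i,\lambda_i]$. Lemma 1 and (2.3) give (2.6). ∎

*Remark.* Saad's refinement for close eigenvalues [9, Theorem 4 and Corollary 3] is a special case of Theorem 2. Let $0\le m\le n-i$ and $\lambda_{i+m+1}>a$. Keep the subspace $E_n$, and replace $x$ by $h(A)x$, where

$$h(t)=\prod_{j=i+1}^{i+m}\frac{t-\lambda_j}{\lambda_i-\lambda_j}.$$

Then (a)–(c) hold with $n-m$, $\lambda_{i+m+1}$ and $h(A)z$ in place of $n$, $b$ and $z$. Theorems 1–3 therefore hold with the same substitutions, the Ritz values and the two products in (2.1) being unchanged. Moreover,

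$$\|h(A)z\|\le\|z\|\prod_{j=i+1}^{i+m}\frac{\lambda_j-a}{\lambda_i-\lambda_j}.$$

## 3. The block-Lanczos method

Let $E_1$ now be the span of $r$ independent starting vectors, and let

$$E_n=E_1+AE_1+\dots+A^{n-1}E_1.$$

The largest eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are counted with multiplicity, with orthonormal eigenvectors $\phi_j$. Set $b=\lambda_{i+r}$. We keep the definitions of $\pi_n$, $B$, $\mu_j$ and $T$, the constants (2.1), and the conditions $i\le n$, $a<b$ and, where $\mu_i$ occurs, $\dim E_n\ge i$.

**THEOREM 4.** *Suppose that $\pi_1\phi_i,\dots,\pi_1\phi_{i+r-1}$ are independent. Then there is a unique $\hat x_i\in E_1$ with $(\hat x_i,\phi_j)=\delta_{ij}$ for $i\le j<i+r$. If the denominators of $K_i$ are nonzero, then*

$$\tan\theta(\phi_i,E_n)\le K_i\|\hat x_i-\phi_i\|/T.\tag{3.1}$$

*If the denominators of $K_i^{(n)}$ are nonzero, then*

$$0\le\lambda_i-\mu_i\le(\mu_i-a)\left(K_i^{(n)}\|\hat x_i-\phi_i\|/T\right)^2.\tag{3.2}$$

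*If $i\ge2$ and $\mu_{i-1}>\lambda_i$, then $(K_i^{(n)})^2$ may be replaced in (3.2) by $K_iK_i^{(n)}$.*

*Proof.* The $r$ vectors $\pi_1\phi_j$ form a basis of $E_1$, and $(v,\phi_j)=(v,\pi_1\phi_j)$ for $v\in E_1$. So $\hat x_i$ is the first vector of the dual basis.

Take $x=\hat x_i$. Fact (a) is clear. Fact (b) holds with $y_j=(x,\phi_j)\phi_j$, because $z$ is then orthogonal to $\phi_1,\dots,\phi_{i+r-1}$. Fact (c) follows as before, with $v$ chosen orthogonal to $\phi_1,\dots,\phi_{k-1}$. Theorems 1–3 and (2.2) now give the three assertions. ∎

*Remarks.*

1. In [9] the products run over sets, so that a repeated eigenvalue or Ritz value may be counted once. To obtain (3.1) and (3.2) with that convention, delete the repeated factors from $p$ and $q$. They keep their zeros, their value at $\lambda_i$ and the degree bound, and (2.3) holds with the corresponding constants. Since $\mu_i\le\lambda_i$, Theorems 5 and 6 of [9] follow.

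2. Theorem 6 of [9] is stated without the hypothesis $\mu_{i-1}>\lambda_i$. The last step of its printed proof uses $|q|\le K_i^{(n)}/T$ at all the eigenvalues in $[a,b]$. This can fail if some $\mu_j$ with $j<i$ is less than $(a+b)/2$. Our $f$ is nonpositive beyond $\mu_i$, so $q$ needs no bound there, and the theorem holds as stated.

## 4. An example

Take $A=\operatorname{diag}(2,1,\tfrac12,0)$, $x_0=(\varepsilon,1,0,\varepsilon)^T$ with $\varepsilon>0$, and $n=i=2$. The vectors $x_0$ and $(A-I)x_0$ are orthogonal. In the basis obtained by normalizing them,

$$B=\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix},\qquad \delta=\left(\frac{2\varepsilon^2}{1+2\varepsilon^2}\right)^{1/2}.$$

Thus $\mu_1=1+\delta>\lambda_2$ and $\mu_2=1-\delta$. Further, $a=0$, $T=1$, $K_2=2$, $K_2^{(2)}=(1+\delta)/\delta$, and

$$\tan^2\theta(\phi_2,x_0)=2\|z\|^2=\frac{\delta^2}{1-\delta^2}.$$

The error and its three bounds are as follows.

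| $\lambda_2-\mu_2$ | bound (1.2) | bound (2.5) | bound (2.6) |
|---|---|---|---|
| $\delta$ | $(1+\delta)/(1-\delta)$ | $(1+\delta)/2$ | $\delta$ |

Equality holds in (2.6) for every $\varepsilon$, whereas the other two bounds do not tend to zero with $\varepsilon$. The remaining factor $K_i^{(n)}$ in (2.6) cannot be replaced by $K_i$, since that would bound an error of order $\varepsilon$ by a quantity of order $\varepsilon^2$.

## 5. Conclusion

For any block size, Saad's upper bound on $\lambda_i-\mu_i$ follows from the identity $(f(A)x,x)=(f(B)x,x)$ with $f=(\mu_i-t)q^2$. The description of the Ritz vectors, the orthogonality argument and the constrained maximum are not needed. When $\mu_{i-1}>\lambda_i$, replacing one factor $q$ by $p$ gives the sharper bound (2.6), which is attained in the example of §4.
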